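# Synchronization on the Sphere for All Distance Functions: Planar Obstructions in Every Dimension and the Role of Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that align unit vectors on the sphere $\mathcal S^d$ by descending a sum of distance functions, one for each edge of a connected undirected graph. The agents are either kinematic or fully actuated rigid bodies with damping. The distance functions are analytic, with positive derivative away from zero. We determine, up to a polynomial, how large $d$ must be for a given graph to synchronize from almost all initial conditions under every choice of distance functions: *i)* it suffices that $d$ be at least the treewidth; *ii)* if the treewidth exceeds a fixed polynomial in $d$, then one polynomial distance function, chosen for that graph and used on all its edges, keeps an open set of initial conditions away from synchronization. Hence a family of graphs synchronizes in this sense on some fixed sphere if and only if its treewidth is bounded. The main step is the construction, for every $d$, of a planar graph with $O(d^6)$ vertices on which synchronization on $\mathcal S^d$ can fail.

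## I. Introduction

Aligning directions by means of relative measurements is a basic task of decentralized control. It arises when satellites must point their instruments the same way [1], in swarm coordination [2] and, on spheres of high dimension, in idealized models of transformers [4]. The usual controller assigns to each edge of the network graph an increasing function of the angle between the two neighbors, called its distance function, and steers the agents so as to decrease the sum. The outcome depends on the distance functions, on the graph and on the dimension of the sphere.

In [1], Pereira and Dimarogonas introduce a family of torque controllers of this kind on $\mathcal S^2$. On trees, and for unbounded distance functions, they prove synchronization from almost all initial conditions. On other graphs their synchronization result is local, and they begin a study of how the cycles of the graph constrain the equilibria.

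In [3], Markdahl, Thunberg and Gonçalves restrict the functions instead of the graph. Writing $s$ for one minus the cosine of the angle, they show that kinematic agents on $\mathcal S^d$, $d\ge2$, synchronize almost globally on every connected graph if each distance function is analytic and satisfies $f'>0$ and $(d-2+s)f'>s(2-s)f''$ on $(0,2]$. In [4], a different proof is given for concave $f$, and it is observed that some restriction is needed: for a suitable increasing $f$, four agents can remain at the vertices of a tetrahedron. Failure of synchronization is derived in [5] from non-contractible loops in the state space, and in [6] from directed interactions. In [7], the distance function is tuned to the network in order to obtain almost global convergence on $\mathcal{SO}(3)$.

We ask which graphs synchronize for *all* distance functions, with the dimension left free. One might expect sparse graphs, and planar graphs in particular, to do so once $d$ exceeds a small constant. For $d\ge3$, every loop and every 2-sphere in $\mathcal S^d$ is contractible. Moreover, the analogue of the tetrahedron uses the complete graph $K_{d+2}$, which is not a minor of any planar graph. We show that this expectation is false, and that the decisive quantity is the treewidth $\operatorname{tw}(\mathcal G)$. For the agents and the analytic distance functions of Section III, the results are as follows.

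- For every $d\ge1$, there are a planar graph with $O(d^6)$ vertices and a polynomial distance function for which an open set of initial conditions does not synchronize on $\mathcal S^d$ (Theorem 8). This is the main contribution.
- The same failure occurs, with a function depending on the graph and on $d$, on every connected graph of treewidth at least $Cd^{55}$, and on every connected planar graph of treewidth at least $Cd^6$. Here $C$ is an absolute constant (Theorem 9).
- On a connected graph of treewidth at most $d$, synchronization is almost global for all distance functions (Theorem 5).

Several tools are borrowed. The stability criterion is the prestress stability of Connelly and Whiteley [8]. The perturbation arguments adapt the transversality method of Colin de Verdière [9]. In [10], he relates eigenvalue multiplicities to treewidth through positive semidefinite matrices on triangular graphs, and our construction starts from such a matrix. That matrix has off-diagonal entries of both signs, which here would mean repulsion between some neighbors. The new difficulty is to remove the repulsion without losing either planarity or stability. The proof of Theorem 5 localizes a known instability, that of configurations lying in a hyperplane [3], [4]. A treewidth bound of similar form is proved in [11] for optimal spectral embeddings.

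Section III states the problem, and Section IV reduces it to questions about quadratic forms. Sections V, VI and VII treat graphs of small treewidth, planar graphs and graphs of large treewidth. Two proofs are deferred to the appendices.

## II. Notation

Throughout, $d\ge1$ and $r=d+1$. The unit sphere of $\mathbb R^r$ is $\mathcal S^d$, and $u_1,\dots,u_r$ is the canonical basis. The vector of ones is $\mathbf 1$. The space $\mathfrak{so}(r)$ of skew-symmetric matrices carries the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(A^TB)$ and the commutator $[\cdot,\cdot]$.

Given vectors $x_i\in\mathbb R^r$ indexed by vertices, $X$ is the matrix with rows $x_i^T$. A set of vertices *spans* if its vectors span $\mathbb R^r$. Graphs are finite, simple and undirected.

## III. Problem Statement

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and let $\mathcal N_i$ be the set of neighbors of $i$. Agent $i$ has an attitude $R_i\in\mathcal{SO}(r)$ and a body-fixed unit vector $\bar n_i$. Its direction is $n_i=R_i\bar n_i$. A configuration $n=(n_1,\dots,n_N)$ is *synchronized* if all the $n_i$ coincide.

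**Definition 1.** A *distance function* is a function $f$ with $f(0)=0$ of one of two types:

- $f$ is real analytic on $[0,2]$, and $f'>0$ on $(0,2]$;
- $f$ is real analytic on $[0,2)$, $f'>0$ on $(0,2)$, and $f(s)\to\infty$ as $s\to2$.

Each edge $ij$ has a distance function $f_{ij}=f_{ji}$. The total distance is

$$D(n)=\sum_{ij\in\mathcal E}f_{ij}(s_{ij}),\qquad s_{ij}=1-n_i^Tn_j .\tag{III.1}$$

It is finite on an open set of full measure, to which we restrict attention, and its sublevel sets are compact.

The attitudes evolve by $\dot R_i=R_i\omega_i$, with $\omega_i\in\mathfrak{so}(r)$. From the relative measurements $R_i^Tn_j$, agent $i$ computes

$$g_i=\sum_{j\in\mathcal N_i}f_{ij}'(s_{ij})\left(\bar n_i(R_i^Tn_j)^T-(R_i^Tn_j)\bar n_i^T\right).$$

These terms satisfy $\dot D=\sum_i\langle g_i,\omega_i\rangle$. We consider two models. *Kinematic agents* set $\omega_i=-g_i$, which gives

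$$\dot n_i=\sum_{j\in\mathcal N_i}f_{ij}'(s_{ij})\,(I-n_in_i^T)\,n_j .\tag{III.2}$$

*Rigid bodies* obey

$$J_i\dot\omega_i=[J_i\omega_i,\omega_i]+T_i,\qquad T_i=-\sigma(\|\omega_i\|)\,\omega_i-g_i .\tag{III.3}$$

Here $J_i$ is a symmetric positive definite operator on $\mathfrak{so}(r)$, and $\sigma:[0,\infty)\to(0,\infty)$ is of class $\mathcal C^1$. For $d=2$, (III.3) is the full-torque controller of [1].

**Definition 2.** The graph $\mathcal G$ is *$d$-synchronizing* if, in both models and for all choices of $f_{ij}$, $\bar n_i$, $J_i$ and $\sigma$, the directions converge to a common point of $\mathcal S^d$ from almost all initial conditions.

**Problem 1.** Estimate the least $d$ for which $\mathcal G$ is $d$-synchronizing, denoted by $d^\star(\mathcal G)$. Determine the families of graphs whose members are all $d$-synchronizing for one value of $d$.

Our negative results hold in each of the two models, and for all $\bar n_i$, $J_i$ and $\sigma$.

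## IV. Proposed Solution

### A. Preliminaries

We use the description of treewidth by elimination orderings [12]. One has $\operatorname{tw}(\mathcal G)\le k$ if and only if the vertices can be numbered so that, for every $j$, the component of $j$ in the subgraph induced by $\{1,\dots,j\}$ has at most $k$ neighbors outside itself.

A *minor* of a graph is obtained from a subgraph by contracting edges. We rely on three known facts.

**Proposition 1** ([13] for (a) and (b), [14] for (c)). There is an absolute constant $C_0$ such that:

(a) every planar graph with $p$ vertices is a minor of the $m\times m$ grid whenever $m\ge C_0p$;

(b) every planar graph of treewidth at least $C_0m$ has the $m\times m$ grid as a minor;

(c) every graph of treewidth at least $C_0m^9(\log m)^{C_0}$, with $m\ge3$, has the $m\times m$ grid as a minor.

### B. Lyapunov Function

At a critical point $n$ of $D$, put $w_{ij}=f'_{ij}(s_{ij})$. Define the symmetric matrix $\Omega$ by

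$$\Omega_{ij}=-w_{ij}\quad(ij\in\mathcal E),\qquad \Omega_{ii}=\sum_{j\in\mathcal N_i}w_{ij}\,n_i^Tn_j,$$

with all other entries zero. Criticality means that $\sum_j\Omega_{ij}n_j=0$ for all $i$. Differentiating twice along geodesics with velocities $v_i\perp n_i$ gives the Hessian

$$H(v,v)=\sum_{i,j}\Omega_{ij}\,v_i^Tv_j+\sum_{ij\in\mathcal E}f_{ij}''(s_{ij})\left(n_i^Tv_j+n_j^Tv_i\right)^2 .\tag{IV.1}$$

Its kernel contains the infinitesimal rotations $v_i=\Xi n_i$, $\Xi\in\mathfrak{so}(r)$. We call $n$ a *nondegenerate minimum* if $H$ is positive semidefinite and its kernel contains nothing else.

Let $V=D$ for kinematic agents, and $V=D+\frac12\sum_i\langle\omega_i,J_i\omega_i\rangle$ for rigid bodies. In the first case $\dot V=-\sum_i\|g_i\|^2$, and in the second $\dot V=-\sum_i\sigma(\|\omega_i\|)\|\omega_i\|^2$.

**Proposition 2.** The following hold in both models.

(a) If $H$ has a negative eigenvalue at every non-synchronized critical point, then the directions converge to a common point from almost all initial conditions.

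(b) If $D$ has a non-synchronized nondegenerate minimum, then there is a nonempty open set of initial conditions from which the agents stay bounded away from synchronization.

*Proof.* Part (a) is proved in Appendix A. For (b), let $D^*$ be the value at the minimum. Its orbit under rotations is compact, and $H$ is positive definite transversally to the orbit. Hence the orbit has an open neighborhood $\mathcal O$ whose closure contains no synchronized configuration, and on whose boundary $D\ge D^*+\eta$ for some $\eta>0$. The states with $n\in\mathcal O$ and $V<D^*+\eta$ form a nonempty open set, which is forward invariant. ∎

### C. Frameworks and Traps

It is convenient to work with vectors of arbitrary length, and to choose the distance functions last.

**Definition 3.** A *framework* on a graph is a pair $(x,\Omega)$ with the following properties. The vectors $x_i\in\mathbb R^r$ are nonzero and span $\mathbb R^r$. The matrix $\Omega$ is symmetric, negative on the edges and zero at all other off-diagonal positions. Finally, the *equilibrium equation*

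$$\sum_j\Omega_{ij}x_j=0\tag{IV.2}$$

holds at every vertex $i$. The number $-\Omega_{ij}$ is the *weight* of the edge $ij$.

A family $v=(v_i)$ of vectors of $\mathbb R^r$ is a *flex* if

$$x_i^Tv_j+x_j^Tv_i=0\quad\text{whenever } i=j\text{ or } ij \text{ is an edge}.\tag{IV.3}$$

The flexes $v_i=\Xi x_i$, with $\Xi\in\mathfrak{so}(r)$, are *trivial*. The framework is a *trap* if

$$Q(v):=\sum_{i,j}\Omega_{ij}\,v_i^Tv_j>0$$

for every nontrivial flex $v$.

**Proposition 3.** If $\mathcal G$ carries a trap, then there is a polynomial $f$, with $f(0)=0$ and $f'>0$ on $[0,2]$, such that $D$ has a non-synchronized nondegenerate minimum when $f$ is used on all edges.

*Proof.* Replace $x_i$, $v_i$ and $\Omega_{ij}$ by $x_i/\|x_i\|$, $v_i/\|x_i\|$ and $\|x_i\|\|x_j\|\Omega_{ij}$. This preserves Definition 3, so we may assume that the $x_i=n_i$ are unit vectors. Since they span, they are not synchronized.

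Choose smooth edge functions $f_e$ with $f_e'(s_e)$ equal to the weight $w_e$, and with $f''_e(s_e)\ge M$. Then $n$ is critical. A quadratic form that is positive definite on the kernel of a linear map becomes positive definite when a large multiple of the squared norm of that map is added. Applying this to (IV.1), modulo rotations, shows that $n$ is a nondegenerate minimum for large $M$. Conversely, a nondegenerate minimum that spans and has positive weights is a trap, because $H=Q$ on flexes.

To use a single function, we need $w_e$ to depend on $s_e$ alone. Suppose that $s_e=s_{e'}\in(0,2)$ for two distinct edges, and add $t(s_e-s_{e'})$ to $D$. Rotations act freely on spanning configurations, so we may work on the quotient. There, the implicit function theorem gives a nondegenerate minimum $n(t)$ for small $t$, and

$$\frac{d}{dt}\Big|_{t=0}(s_e-s_{e'})(n(t))=-\gamma^TH^{-1}\gamma,$$

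where $\gamma$ is the differential of $s_e-s_{e'}$. We have $\gamma\ne0$, because $0<s_e<2$ and $e$ has an end that is not on $e'$. A small $t\neq0$ therefore yields a trap for which the set $\{0,2\}\cup\{s_e:e\in\mathcal E\}$ has more elements. After finitely many such steps, no two edges share a value in $(0,2)$.

Next, raise the weights of the edges with $s_e=0$ to their maximum, and lower those of the edges with $s_e=2$ to their minimum. This adds to $D$ nonnegative multiples of the functions $s_e$ and $2-s_e$, respectively. These functions are nonnegative and vanish at $n$, so we still have a trap, and $w_e$ now depends only on $s_e$.

Take $0<\varepsilon<\min_ew_e$. By Hermite interpolation, choose a polynomial $p$ with $p(s_e)=\sqrt{w_e-\varepsilon}$ and with all $p'(s_e)$ large. Then $f(s)=\int_0^s(\varepsilon+p^2)$ has the required properties. ∎

### D. Operations on Frameworks

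Fix $r$ *reference vertices* with linearly independent vectors. Call $v$ *normalized* if $x_i^Tv_j=x_j^Tv_i$ for all reference vertices $i,j$. Every $v$ is, in a unique way, the sum of a normalized family and a trivial flex. Adding a trivial flex does not change $Q$.

Given a finite list $\mathcal T$ of homogeneous linear equations in $v$, we say that a framework is *stable under* $\mathcal T$ if $Q(v)>0$ for all nonzero normalized flexes that satisfy $\mathcal T$. Thus a trap is a framework that is stable under the empty list.

A framework is *regular* if $\dim\ker\Omega=r$ and the matrices $x_ix_i^T$, for $i$ in a designated set of *adjustable vertices*, span the symmetric $r\times r$ matrices. A *correction* is a diagonal matrix supported on the adjustable vertices.

**Proposition 4.** Let $(x,\Omega)$ be a regular framework on $\mathcal G$. In each case below there are corrections $C(h)\to0$ and vectors $x(h)$ such that, for all small $h>0$, the pair $(x(h),\Omega(h))$ is a regular framework on $\mathcal G'$ with the stated properties.

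(a) *New edges.* Let $\mathcal G'$ be obtained by adding edges with adjacency matrix $E$, and set

$$\Omega(h)=\Omega-hE+C(h).$$

Then $x(h)\to x$, and stability under a given list $\mathcal T$ is preserved.

(b) *Expansion.* Let the vertices of $\mathcal G'$ be partitioned into connected blocks $\mathcal B_i$, one for each vertex $i$ of $\mathcal G$. Identify $i$ with one vertex of $\mathcal B_i$. Let $P$ be the matrix whose columns are the indicator vectors of the blocks, and let $L$ be the Laplacian of the edges inside blocks. Let $\tilde\Omega$ be symmetric, negative on the edges between blocks and zero at all other off-diagonal positions, with $P^T\tilde\Omega P=\Omega$. Set

$$\Omega(h)=h^{-1}L+\tilde\Omega+C(h).$$

Then $x_p(h)\to x_i$ for $p\in\mathcal B_i$. Moreover, let $\mathcal T'$ be a list of equations on $\mathcal G'$ that does not depend on $h$. If $(x,\Omega)$ is stable under the restriction of $\mathcal T'$ to families that are constant on blocks, then the new framework is stable under $\mathcal T'$.

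(c) *New vertices.* Let $\mathcal G'$ be obtained by adding a set $Y$ of vertices, with nonzero vectors $x_y$, and some edges incident to them. Let

$$\tilde\Omega=\begin{bmatrix}0&B\\B^T&K\end{bmatrix}$$

be symmetric, negative on the new edges and zero at all other off-diagonal positions, with $K$ invertible and $B^TX+KX_Y=0$. Set

$$\Omega(h)=\operatorname{diag}(\Omega+C(h),0)+h\tilde\Omega.$$

Suppose that the old neighbors of each new vertex span, that $(x,\Omega)$ is stable under $\mathcal T$, and that the equations (IV.3) on $\mathcal G'$ imply $\mathcal T$. Then the new framework is a trap.

The proof is given in Appendix B.

## V. Graphs of Small Treewidth

An equilibrium on a graph of small treewidth need not lie in a hyperplane. However, a part of it does, and that part is enough to produce an instability.

**Theorem 5.** Let $\mathcal G$ be connected, with $\operatorname{tw}(\mathcal G)=k\le d$. For any distance functions, $H$ has at least $d+1-k$ negative eigenvalues at every non-synchronized critical point. In particular, $\mathcal G$ is $d$-synchronizing.

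*Proof.* An edge with $w_{ij}=0$ has $n_i=n_j$, and so contributes nothing to (IV.1). Delete such edges, and keep a component that contains an edge with $s_{ij}>0$. This does not increase the treewidth. We may therefore assume that all weights are positive. Then

$$\mathbf 1^T\Omega\mathbf 1=-2\sum_{ij\in\mathcal E}w_{ij}s_{ij}<0 .\tag{V.1}$$

Number the vertices as in Section IV-A. Let $j$ be the first index for which the leading $j\times j$ submatrix of $\Omega$ is not positive definite. Let $A$ be the component of $j$ in the subgraph induced by $\{1,\dots,j\}$, let $A'=A\setminus\{j\}$, and let $Z$ be the set of neighbors of $A$ outside $A$. Then $|Z|\le k$, the matrix $\Omega_{A'A'}$ is positive definite, and $\Omega_{AA}$ is not. By the Perron–Frobenius theorem, the least eigenvalue $\mu\le0$ of $\Omega_{AA}$ has an eigenvector $\phi$ with positive entries.

We claim that $Z\neq\emptyset$, and that the vectors of $A\cup Z$ span a space of dimension at most $k$.

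Suppose first that $\Omega_{AA}$ is invertible. The equilibrium equations on $A$ then express each $n_i$, $i\in A$, as a combination of the $n_z$, $z\in Z$. The claim follows.

Suppose now that $\Omega_{AA}$ is singular. The Schur complement of $\Omega_{A'A'}$ in $\Omega_{AA}$ is then zero, so $\Omega_{AA}$ is positive semidefinite and $\mu=0$. By (V.1), $A$ is not the whole graph, so $Z\ne\emptyset$. Combining the equilibrium equations on $A$ with the coefficients $\phi_i$ gives

$$\sum_{z\in Z}\Big(\sum_{i\in A}\phi_i\Omega_{iz}\Big)n_z=0,$$

in which every coefficient is negative. Thus the $n_z$ span at most $k-1$ dimensions. The vectors of $A'$ are combinations of these and of $n_j$, which proves the claim.

For $\nu$ orthogonal to all the vectors of $A\cup Z$, set $v_i=\phi_i\nu$ on $A$ and $v_i=0$ elsewhere. These families form a space of dimension at least $r-k$. Each of them is a flex, so

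$$H(v,v)=\mu\|\phi\|^2\|\nu\|^2\le0.$$

Fix $z\in Z$, and let $v'$ equal $\nu$ at $z$ and zero elsewhere. This is a tangent vector, and for $\nu\neq0$,

$$H(v,v')=\|\nu\|^2\sum_{i\in A}\phi_i\Omega_{iz}\neq0 .$$

So $H$ is nonpositive on a space of dimension at least $r-k$ that meets $\ker H$ only in zero. Such a space meets the sum of the nonnegative eigenspaces only in zero. Hence $H$ has at least $r-k$ negative eigenvalues, and Proposition 2(a) applies. ∎

**Example 1.** The bound $k\le d$ cannot be relaxed to $k\le d+1$. The graph $K_{d+2}$ has treewidth $d+1$. The vertices of a regular simplex centered at the origin, with $\Omega=-\mathbf 1\mathbf 1^T$, form a framework on it whose flexes are all trivial. This is a trap. For $d=2$ it is the tetrahedron of [1] and [4].

## VI. Planar Graphs

We first outline the construction. It starts from a planar network of pentagons, each running once around a great circle. This network would be stable if certain pairs of antipodal vertices were forced to remain antipodal.

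Such a condition can be imposed by very weak edges. If $x_{a'}=-x_a$ and a vertex $y$ is adjacent to both $a$ and $a'$, then (IV.3) gives $x_y^T(v_a+v_{a'})=0$, whatever the weights. With $r$ such vertices in parallel we obtain $v_a+v_{a'}=0$, and parallel connections do not violate planarity.

Each $y$ must in turn be held in place, which requires neighbors that span $\mathbb R^r$. For this purpose we replace vertices by tightly coupled grids, and perturb these grids slightly in all directions. Two auxiliary results are needed.

Put $q=r+1$. A *panel* is a grid graph with $q$ rows and $2qr^2+2$ columns. Its *inner* columns are all but the first and the last. A function on a panel is *harmonic* if its graph Laplacian vanishes on the inner columns. A *window* is a set of $2q$ consecutive vertices of the top or bottom row, contained in the inner columns.

**Proposition 6.** A harmonic function that vanishes on a window $W$ vanishes on the panel. Consequently, for any given column, there are numbers $\kappa_p$, $p\in W$, with $\sum_p\kappa_p=1$, such that the mean of every harmonic $\psi$ over that column equals $\sum_{p\in W}\kappa_p\psi_p$.

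*Proof.* Suppose that $W$ is in the top row. The equations at its middle $2q-2$ vertices show that $\psi$ vanishes at the vertices below them. Repeating this argument, and losing two columns with each row, we find that $\psi$ vanishes on two full adjacent columns. The equations on an inner column determine the values on either neighboring column from those on the column itself and on its other neighbor. Hence $\psi=0$.

Restriction to $W$ is therefore injective, so every linear functional of $\psi$ is a linear functional of $\psi|_W$. Taking $\psi=1$ gives $\sum_p\kappa_p=1$. ∎

The next result produces a vertex with any prescribed vector, even when all the available vectors are nearly parallel.

**Proposition 7.** Let $W_1,\dots,W_r,W'$ be disjoint sets of vertices, where each $W_l$ spans, and let $u\neq0$. Add a path $y_1,\dots,y_r$, join each $y_l$ to all of $W_l$, and join $y_r$ also to all of $W'$. There are nonzero vectors $x_{y_l}$, with $x_{y_r}=u$, and a matrix $\tilde\Omega$ as in Proposition 4(c).

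*Proof.* Let $\mathcal C_l$ be the set of combinations of the vectors of $W_l$ with strictly positive coefficients. It is open, because $W_l$ spans. Generic $z_l\in\mathcal C_l$ form a basis in which all coordinates of $u$ are nonzero. After positive rescaling, $u=\sum_l\epsilon_lz_l$ with $\epsilon_l=\pm1$. Put $\epsilon_{r+1}=1$ and

$$x_{y_l}=\epsilon_{l+1}\sum_{j\le l}\epsilon_jz_j,\qquad 1\le l\le r.$$

These vectors are nonzero, and $x_{y_r}=u$. We use the conventions $x_{y_0}=0$ and $x_{y_{r+1}}=\sum_{p\in W'}x_p$. For $1\le l\le r$,

$$\epsilon_l\epsilon_{l+1}x_{y_l}=x_{y_{l-1}}+z_l .$$

Give the edge $y_{l-1}y_l$ the weight $\eta^l$, give the edges from $y_r$ to $W'$ the weight $\eta^{r+1}$, and set $K_{ll}=\eta^l\epsilon_l\epsilon_{l+1}$. Equilibrium at $y_l$ then asks that the weights $w_p$ of its edges to $W_l$ satisfy

$$\sum_{p\in W_l}w_px_p=\eta^l\left(z_l-\eta\,x_{y_{l+1}}\right).$$

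For small $\eta>0$ the right side lies in $\mathcal C_l$, so positive weights exist.

Finally, divide row $l$ of $K$ by $\eta^l$. As $\eta\to0$, the resulting matrix tends to a triangular matrix with diagonal entries $\pm1$. So $K$ is invertible for small $\eta$. ∎

**Theorem 8.** For every $d\ge1$, there is a connected planar graph with $O(d^6)$ vertices that carries a regular trap in $\mathbb R^{d+1}$. In particular, this graph is not $d$-synchronizing.

*Proof.* We build the trap in four steps.

*Step 1: a network of pentagons.* Take *base vertices* $(k,i)$, with $0\le k\le r-1$ and $1\le i\le r-k$, drawn as a triangular array with row $0$ at the bottom. Set

$$x_{(0,i)}=u_i,\qquad x_{(k+1,i)}=x_{(k,i)}+x_{(k,i+1)} .$$

A *cell* of layer $k$ is a triple $a,b,c$ with $\{a,b\}=\{(k,i),(k,i+1)\}$ and $c=(k+1,i)$. We take $a$ to be the left vertex in even layers and the right vertex in odd layers. Within a cell, "left" and "first" will refer to the side of $a$.

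For each cell add two new vertices $a',b'$, with $x_{a'}=-x_a$ and $x_{b'}=-x_b$. Define $\Omega$ by the quadratic form

$$Q(v)=\sum_{\text{cells}}\Big(\|v_a+v_b-v_c\|^2-2(v_a+v_{a'})^T(v_b+v_{b'})\Big).\tag{VI.1}$$

The terms in $v_a^Tv_b$ cancel. The remaining nonzero off-diagonal entries equal $-1$, and lie on the edges of the pentagons $a,b',a',b,c$. Drawing $b'$ and $a'$ on the segment $ab$ gives a plane graph.

In the variables given by the values at the base vertices and the sums $v_a+v_{a'}$, $v_b+v_{b'}$, the form (VI.1) splits into a sum of squares and a nondegenerate form. Thus $\ker\Omega$ consists of the scalar functions with $\psi_c=\psi_a+\psi_b$, $\psi_{a'}=-\psi_a$ and $\psi_{b'}=-\psi_b$ in every cell. This is exactly the column space of $X$.

Let the base vertices be the adjustable ones, and let those of row $0$ be the reference vertices. We have $x_{(k,i)}=\sum_l\binom kl u_{i+l}$. If a symmetric matrix $S$ satisfies $x_{(k,i)}^TSx_{(k,i)}=0$ for all $(k,i)$, then induction on $k$ gives $S_{i,i+k}=0$, so $S=0$. Hence the framework is regular.

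It is also stable under the equations

$$v_a+v_{a'}=0,\qquad v_b+v_{b'}=0\qquad\text{for all cells}.\tag{VI.2}$$

Indeed, under (VI.2) we have $Q(v)\ge0$, with equality only if $v_i=\Xi x_i$ for some matrix $\Xi$. For a flex, the equations $x_i^Tv_i=0$ and the preceding paragraph give $\Xi+\Xi^T=0$. For a normalized flex, it follows that $\Xi=0$.

*Step 2: expansion.* In each cell, place four panels $\Gamma_1,\dots,\Gamma_4$ side by side along the segment $ab$, with their top rows facing $c$. Join consecutive panels row by row, so that they form one grid, called the *ribbon*. Join $a$ to the bottom vertex of the first column of the ribbon, and $b$ to the bottom vertex of its last column. This replaces the path $a,b',a',b$.

Also subdivide each of the edges $ac$ and $bc$ by $r+2$ vertices. We call these two sets of vertices the *entry gate* and the *exit gate*. Fig. 1 shows the layout.

```
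  +-------------------c-------------------+
  |             +-ties--+                 |
  |             |       |                 |
 gate==link===[ 1 | 2 | 3 | 4 ]===link==gate
  |           |     |       | |           |
  a-----------+     +-ties--+ +-----------b
```

*Fig. 1. One cell with its four panels. The links are added in Step 3, and the ties are realized in Step 4.*

The blocks are as follows. The block of $b'$ is $\Gamma_2$, and that of $a'$ is $\Gamma_3$. Each base vertex lies in its own block. In addition, $\Gamma_1$ belongs to the block of $a$, $\Gamma_4$ to the block of $b$, and both gates to the block of $c$.

In $\tilde\Omega$, give weight $1/q$ to the edges between consecutive panels, and weight $1$ to the edges from $a$ and $b$ to their gates. Keep the diagonal entries of $\Omega$ at the base vertices, and set all other diagonal entries to zero. Since $\Omega_{a'a'}=\Omega_{b'b'}=0$, we have $P^T\tilde\Omega P=\Omega$.

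We now choose equations to replace (VI.2). Divide the inner part of the top row of $\Gamma_1$ into $r^2$ windows, arranged in $r$ consecutive groups of $r$. Take $r$ disjoint windows in the top row of $\Gamma_3$. For $k=1,\dots,r$, pair the $k$th group from the right with the $k$th window from the left. Make the same choices in the bottom rows of $\Gamma_2$ and $\Gamma_4$. Each of these $2r$ pairs is called a *tie*, and $k$ is its index.

A tie thus consists of windows $W_1,\dots,W_r$, numbered from left to right in one panel, and a window $W'$ in another. Apply Proposition 6 to $W_r$ and the last column of its panel, and to $W'$ and the first column of its panel. With the resulting coefficients, associate to a tie of index $k$ the equation

$$u_k^T\sum_{p\in W_r\cup W'}\kappa_pv_p=0 .\tag{VI.3}$$

Let $\mathcal T$ be the list of these equations. It does not depend on $h$, and on families constant on blocks it reduces to (VI.2). By Proposition 4(b), we obtain a regular framework that is stable under $\mathcal T$. We fix $h$, and denote the new vectors again by $x$.

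The equilibrium equations on the inner columns say that $x$ is harmonic on each panel. Now sum the equilibrium equations over all of $\Gamma_2$. The Laplacian terms cancel, and there are no other diagonal terms. Hence the mean of $x$ over the last column of $\Gamma_1$ is exactly the negative of its mean over the first column of $\Gamma_3$. Summing over $\Gamma_3$ gives the same relation between $\Gamma_2$ and $\Gamma_4$. For every tie, therefore,

$$\sum_{p\in W_r\cup W'}\kappa_px_p=0 .\tag{VI.4}$$

This identity uses only the equilibrium equations on $\Gamma_2$, on $\Gamma_3$ and on the inner columns of $\Gamma_1$ and $\Gamma_4$.

*Step 3: making every window span.* A *link* is a matching from $r$ source vertices with independent vectors to $r$ target vertices. Sources and targets will occupy disjoint stretches of the boundary of a face, so the matching can be drawn in that face without crossings.

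We add links one at a time, by Proposition 4(a). Each new weight is taken so small that stability under $\mathcal T$, and every spanning property already obtained, are preserved. The links are of two kinds.

The first kind has as targets the middle $r$ vertices of a gate that has no link yet. The equilibrium equation at a target expresses the vector of its source as a combination of three vectors of the gate. Afterwards, therefore, the gate spans.

The second kind has as targets the upper $r$ vertices of the first column of a ribbon that has no link yet. Suppose that, afterwards, $\psi_p=\xi^Tx_p$ vanishes on two adjacent columns of the ribbon. The equilibrium equations propagate this, column by column, to the first two columns. The equations at the targets then show that $\psi$ vanishes at the sources, so $\xi=0$. Together with Proposition 6, this shows that every window of the ribbon spans. The set consisting of the last column and $b$ also spans: if $\psi$ vanishes on it, the equations on the last column make $\psi$ vanish on the column before.

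Visit the cells layer by layer, traversing each layer in the direction from $a$ to $b$. For each cell add three links, choosing the sources each time from a set already known to span:

1. from the exit gate of the preceding cell to the entry gate, or, for the first cell, from row $0$ to the entry gate;
2. from the entry gate to the first column of the ribbon;
3. from the last column together with $b$ to the exit gate.

Links 2 and 3 are drawn inside the cell, around its corners $a$ and $b$. When two consecutive cells are in the same layer, link 1 is drawn in the face between them, around their common vertex. At a change of layer, the two gates are consecutive on a side of the triangular array, and link 1 is drawn beside them in the outer face. The very first link is drawn in the outer face, around the bottom left corner of the array. No two links cross.

Links meet a ribbon only in its first and last columns, and corrections affect only base vertices. Hence (VI.4) still holds exactly.

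*Step 4: realizing the ties.* For each tie, of index $k$, apply Proposition 7 with $u=u_k$. Draw each $y_l$ next to its window. The ties on the top side of a ribbon are nested, as are those on the bottom side, and each family fits in a thin neighborhood of its side. So the graph remains planar.

Different ties have disjoint sets of new vertices, with no edges between them. Together they therefore define one matrix $\tilde\Omega$ as in Proposition 4(c). The old neighbors of each new vertex include a window, so they span.

Let $v$ satisfy (IV.3) on the enlarged graph. For a tie of index $k$, and for $p\in W_r\cup W'$,

$$u_k^Tv_p+x_p^Tv_{y_r}=0 .$$

Multiplying by $\kappa_p$, summing, and using (VI.4), we obtain (VI.3). Thus the flex equations imply $\mathcal T$, and Proposition 4(c) yields a regular trap.

There are $\binom r2$ cells, each with $O(r^4)$ vertices, so the graph has $O(d^6)$ vertices. The last assertion of the theorem follows from Propositions 3 and 2(b). ∎

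## VII. Graphs of Large Treewidth

Because the obstruction of Theorem 8 is planar, it is a minor of every graph of large treewidth.

**Theorem 9.** There is an absolute constant $C$ with the following property. Let $d\ge1$, and let $\mathcal G$ be a connected graph such that either

- $\operatorname{tw}(\mathcal G)\ge Cd^{55}$, or
- $\mathcal G$ is planar and $\operatorname{tw}(\mathcal G)\ge Cd^6$.

Then there is a polynomial $f$, with $f(0)=0$ and $f'>0$ on $[0,2]$, such that $D$ has a non-synchronized nondegenerate minimum on $(\mathcal S^d)^N$ when $f$ is used on all edges. Under both (III.2) and (III.3), and for all $\bar n_i$, $J_i$ and $\sigma$, a nonempty open set of initial conditions does not synchronize.

*Proof.* Let $\mathcal H$ be the graph of Theorem 8. By Proposition 1(a), it is a minor of an $m\times m$ grid with $m=O(d^6)$. By parts (b) and (c), it is then a minor of $\mathcal G$ if $C$ is large enough.

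Thus $\mathcal G$ has disjoint connected sets of vertices, one for each vertex of $\mathcal H$, with an edge between two sets whenever the corresponding vertices are adjacent. Since $\mathcal G$ is connected, these sets can be enlarged to a partition of $\mathcal N$ into connected blocks.

Keep all edges inside blocks, and one edge between blocks for each edge of $\mathcal H$. Place the entries of the matrix of the trap on these edges, and on the diagonal position of one vertex of each block. Proposition 4(b), with the empty list of equations, gives a regular trap on this spanning subgraph. Proposition 4(a) adds the remaining edges of $\mathcal G$. Propositions 3 and 2(b) complete the proof. ∎

Since the minimum is nondegenerate, it survives small $\mathcal C^2$ changes of the distance functions, including changes that differ from edge to edge. We can now answer Problem 1.

**Corollary 10.** There is an absolute constant $c>0$ such that every connected graph with at least two vertices satisfies

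$$c\,\operatorname{tw}(\mathcal G)^{1/55}\le d^\star(\mathcal G)\le\operatorname{tw}(\mathcal G).$$

For planar graphs the exponent $1/55$ can be replaced by $1/6$. The members of a family of connected graphs are all $d$-synchronizing for some common $d$ if and only if the family has bounded treewidth.

*Proof.* By Theorem 5, $\mathcal G$ is $d$-synchronizing for every $d\ge\operatorname{tw}(\mathcal G)$. By Theorem 9, a $d$-synchronizing graph has treewidth less than $Cd^{55}$, and less than $Cd^6$ if it is planar. ∎

**Example 2.** The $m\times m$ grid has treewidth $m$, so its value of $d^\star$ lies between $cm^{1/6}$ and $m$. A strip of the square lattice with $m$ rows is $m$-synchronizing, however long it is.

Patches of the hexagonal lattice also have unbounded treewidth, and subdividing their edges does not decrease it. Hence, for every $d$, there are planar graphs of maximum degree three and arbitrarily large girth that are not $d$-synchronizing.

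## VIII. Conclusions

We studied which graphs synchronize almost globally on a sphere for all the distance functions of Definition 1. The least dimension with this property is polynomially equivalent to the treewidth, and it is unbounded on planar graphs. For networks that extend in two directions, no fixed dimension removes the need for a restriction on the distance functions, such as the one in [3].

The exponents $6$ and $55$ are unlikely to be optimal, and we do not know whether $d^\star$ grows linearly on square grids. The distance function of Theorem 9 depends on the graph and on $d$. It comes from weights of very different sizes, and the proof gives no lower bound on the measure of the set of initial conditions that fail to synchronize.

## Appendix A. Proof of Proposition 2(a)

The argument is standard, and its first part follows [15]. We treat rigid bodies. Regard $D$ as an analytic function on an open subset of $\mathcal{SO}(r)^N$. Its gradient, in body coordinates, is $g=(g_i)$. Write $z=(R,\omega)$ for the state, $J=\operatorname{diag}(J_i)$ and $\rho=\|g\|+\|\omega\|$.

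We first show that every trajectory converges. A trajectory stays in a compact sublevel set of $V$. On this set, $\|\dot z\|\le C_1\rho$ and

$$\frac{d}{dt}\langle g,J\omega\rangle\le-\tfrac12\|g\|^2+C_1\|\omega\|^2$$

for some $C_1$. For small $\varepsilon>0$, the function $V_\varepsilon=V+\varepsilon\langle g,J\omega\rangle$ therefore satisfies $\dot V_\varepsilon\le-c_1\rho^2$, with $c_1>0$. By LaSalle's principle, an accumulation point $z^*$ of the trajectory has $\rho=0$, and $V_\varepsilon$ decreases to the value $D^*$ of $D$ at $z^*$.

The Łojasiewicz inequality gives $\theta\in(0,\frac12]$ such that $|D-D^*|^{1-\theta}\le C_2\|g\|$ near $z^*$. Hence $(V_\varepsilon-D^*)^{1-\theta}\le C_3\rho$ while the trajectory is in a neighborhood of $z^*$. Unless the trajectory is at rest, it satisfies in this neighborhood

$$-\frac{d}{dt}(V_\varepsilon-D^*)^\theta\ge c_2\|\dot z\|$$

for some $c_2>0$. Once it is close enough to $z^*$, it cannot travel far enough to leave the neighborhood. It then has finite length, and converges to $z^*$.

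Now consider a non-synchronized equilibrium. The map $R\mapsto n$ is a submersion, so $n$ is critical and the Hessian $\hat H$ of $D$ on $\mathcal{SO}(r)^N$ has a negative eigenvalue. The linearized dynamics are

$$J\ddot\xi+\sigma(0)\dot\xi+\hat H\xi=0.$$

The least eigenvalue of $\lambda^2J+\lambda\sigma(0)I+\hat H$ is negative at $\lambda=0$ and positive for large $\lambda$. So the linearization has a positive eigenvalue.

Apply the center-stable manifold theorem [16, Theorem III.7] to the time-one map. The equilibrium has a neighborhood such that all points whose forward orbits remain in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the non-synchronized equilibria. The initial conditions that converge to one of these equilibria therefore lie in countably many preimages of null sets under local diffeomorphisms, and form a null set.

For kinematic agents, the same proof applies with $V_\varepsilon=D$ and the linearization $\dot\xi=-\hat H\xi$. ∎

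## Appendix B. Proof of Proposition 4

*Continuation of the kernel.* Let $\Sigma(C,h)$ be a smooth family of symmetric matrices, defined for small corrections $C$ and small $h$, with $\Sigma(C,0)=\Omega+C$. Choose $U$ so that $[X\ \,U]$ is invertible. Since $\ker\Omega$ is the column space of $X$, the matrix $U^T\Omega U$ is invertible. Define

$$F(C,h)=X^T\Sigma X-X^T\Sigma U\,(U^T\Sigma U)^{-1}U^T\Sigma X .$$

Then $F(0,0)=0$. The derivative of $F$ with respect to $C$ at that point is $C\mapsto\sum_iC_{ii}x_ix_i^T$, which maps onto the symmetric matrices by regularity. The implicit function theorem gives $C(h)\to0$ with $F(C(h),h)=0$. The kernel of $\Sigma(C(h),h)$ is then exactly the column space of

$$\hat X(h)=X-U(U^T\Sigma U)^{-1}U^T\Sigma X,$$

and $\hat X(h)\to X$.

*The three frameworks.* In case (a), take $\Sigma=\Omega+C-hE$ and $X(h)=\hat X(h)$.

In case (b), choose $Z$ so that $[P\ \,Z]$ is invertible. We have $LP=0$, and $Z^TLZ$ is positive definite because the blocks are connected. Put $\tilde\Omega_C=\tilde\Omega+C$. In the basis $[P\ \,Z]$, the Schur complement of $h^{-1}L+\tilde\Omega_C$ onto the first group of variables is

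$$\Sigma=\Omega+C-h\,P^T\tilde\Omega_CZ\left(Z^TLZ+hZ^T\tilde\Omega_CZ\right)^{-1}Z^T\tilde\Omega_CP .$$

This expression is smooth at $h=0$. The kernel of $\Omega(h)$ therefore has dimension $r$, with a basis $X(h)=P\hat X(h)+O(h)$.

In case (c), the Schur complement onto the old vertices is $\Sigma=\Omega+C-hBK^{-1}B^T$. Take $\hat X(h)$ on the old vertices and $-K^{-1}B^T\hat X(h)$ on the new ones. The latter tends to $X_Y$.

In all cases the vectors converge. For small $h>0$ they are therefore nonzero, the reference vectors remain independent, and the matrices $x_ix_i^T$ of the adjustable vertices still span the symmetric matrices. So we obtain regular frameworks.

*Stability.* Suppose that the asserted stability fails along a sequence $h\to0$. Then there are normalized flexes $v(h)$ of unit norm that satisfy the relevant list of equations, and on which the form of $\Omega(h)$ is nonpositive. Pass to a limit $v\ne0$. It satisfies the limiting flex and normalization equations, as well as the list.

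In case (a), we obtain $Q(v)\le0$, a contradiction.

In case (b), the matrices $\tilde\Omega+C(h)$ are bounded, so the form of $L$ at $v(h)$ is $O(h)$. Hence $v$ is constant on blocks, and defines a nonzero family $\bar v$ on $\mathcal G$. Every edge of $\mathcal G$ is represented by an edge between blocks, so $\bar v$ is a normalized flex. It satisfies the restricted list. Discarding the nonnegative term in $h^{-1}L$, and using $P^T\tilde\Omega P=\Omega$, gives $Q(\bar v)\le0$, a contradiction.

In case (c), the restriction of $v$ to the old vertices is a normalized flex with $Q\le0$. It satisfies $\mathcal T$, because the flex equations on $\mathcal G'$ imply $\mathcal T$. So this restriction is zero. For a new vertex $y$, (IV.3) now gives $x_p^Tv_y=0$ for all its old neighbors $p$. These span, so $v_y=0$. Thus $v=0$, a contradiction. ∎
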